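# Descent Paths for Geometric Matrix Completion with Arbitrary Rank and Sampling Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix completion can be posed as a search for a column space that agrees with the observed entries. Dai, Kerman and Milenkovic introduced a geometric objective for this search. They proved that a random subspace is almost surely joined to a global minimum by a decreasing path, provided that the rank is one or that no entry is missing, and they left the general case open. We prove a descent guarantee for every rank $r\ge2$, every matrix, and every sampling pattern with at least $\mathrm{poly}(r/\delta)$ observed entries per column. With probability at least $1-\delta$, a strictly decreasing path joins a random subspace to the true column space. The bound does not depend on the size, coherence or condition number of the matrix. We also show that probability one is unattainable in general for every $r\ge 2$, and that it is attained for nested patterns.

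## I. Introduction

In low-rank matrix completion, one observes some entries of a matrix of rank $r$ and seeks a rank-$r$ matrix that agrees with them. For incoherent matrices and random sampling, the problem is solved by convex relaxation [2] and by local search after a spectral initialization [3]. Recent work brings both approaches to optimal or nearly optimal sample sizes [4], [5]. In the same model, regularized least-squares objectives have no spurious local minima [6]. Deterministic patterns can be handled under spectral gap and incoherence conditions [7]. On other patterns, the factorized objective can have exponentially many spurious minima [8].

Dai, Kerman and Milenkovic [1] proposed a continuous objective $f_G$ on the Grassmann manifold, built from principal angles. Their main theorem [1, Theorem 2] needs neither incoherence nor random sampling. It states that almost every starting point is joined to a zero of $f_G$ by a decreasing path, in two cases: rank one with arbitrary sampling, and arbitrary rank with full sampling. They leave open the case of rank greater than one with missing entries.

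The closest later results that we know do not reach this case. Global convergence and landscape theorems on the Grassmann manifold were obtained for the Frobenius objective under full sampling [9], [10]. An objective containing the terms of $f_G$ was shown to admit convergence to critical points [11]. For neural networks, Safran and Shamir [12] obtain monotone paths from random starting points by rescaling a non-monotone path. That device is unavailable here, because $f_G$ depends only on a subspace.

Our contributions are the following.

1. We prove a descent guarantee for all ranks $r\ge2$, all matrices, and all patterns with at least $(r/\delta)^C$ observed entries per column, where $\delta$ is the failure probability. The path ends at the true column space.
2. We show that the failure probability cannot be removed. For every $r\ge2$, an open set of starting points can be trapped, even when the completion is unique and each column misses at most one entry.
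3. We extend the probability-one guarantee of [1] from full sampling to all nested patterns.

Like [1, Theorem 2], these results concern the existence of paths. The paths depend on the unknown matrix, and we do not claim that gradient descent follows them.

Section II gives the setting and a topological lemma. Section III contains the counterexample. Section IV states the guarantees and derives the main one from four propositions. Section V concludes, and the remaining proofs are in the Appendices.

## II. Low-Rank Matrix Completion and Preliminaries

### A. The geometric objective

Let $X\in\mathbb R^{m\times n}$ have rank $r$ and column space $\mathcal X$. Let $\Omega_i\subset[m]$ be the observed positions in column $i$, and let $D_i$ be the coordinate projector onto them. We write $\mathcal U_{m,r}$ for the $m\times r$ matrices with orthonormal columns, and $\mathcal G_{m,r}$ for the Grassmann manifold. The letter $V$ always denotes an orthonormal basis of $\mathcal X$. Matrix norms without a subscript are spectral norms.

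A column whose observed part is zero contributes nothing to $f_G$ by definition, so we discard it. Let $x_i$ be the $i$th column scaled to unit norm, and put

$$y_i=D_ix_i/\|D_ix_i\|,\qquad Q_i=D_i-y_iy_i^T,\qquad q_i(y)=\|Q_iy\|^2/\|y\|^2 .$$

The matrix $Q_i$ is an orthogonal projector. Its kernel is spanned by $x_i$ and the coordinate vectors $e_l$ with $l\notin\Omega_i$. The objective of [1] is

$$f(U)=f_G(U)=\sum_{i=1}^n f_i(U),\qquad f_i(U)=\min_{\|v\|=1}q_i(Uv). \tag{1}$$

Thus $f_i$ is the squared sine of the smallest principal angle between $\mathrm{span}(U)$ and $\ker Q_i$. Formula (1) applies to every full-rank $m\times r$ matrix and depends only on its span. Clearly $f(\mathcal X)=0$. If $|\Omega_i|\le r$, then $\operatorname{rank}Q_i<r$ and $f_i\equiv0$, so we discard these columns too. From now on, $n$ counts the remaining columns.

### B. Descent paths on Grassmann manifolds

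A *descent path* is a continuous path along which $f$ is strictly decreasing. Paths in $\mathcal G_{m,r}$ lift to $\mathcal U_{m,r}$, and a descent path can be reparametrized so that $f$ is affine in time.

We write $D^+$ for the upper right Dini derivative. If $F$ is a minimum of smooth functions, then $D^+F(t)$ is at most the derivative of any function attaining the minimum at $t$. If $F$ is continuous and $D^+F<0$ wherever $F\le c$, then $F$ is strictly decreasing from the first time it reaches $c$.

Identifying subspaces with their projectors makes $\mathcal G_{m,r}$ a compact semialgebraic set, on which $f$ is continuous and semialgebraic. We use the following standard facts [13, Chapters 2 and 9].

- *Hardt triviality.* There is a finite set of exceptional values with the following property. Over each complementary interval $\mathcal I$, a semialgebraic homeomorphism $f^{-1}(\mathcal I)\cong Z\times\mathcal I$ turns $f$ into the second projection.
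- A semialgebraic set has finitely many components, each path connected. Every point of its closure is the limit of a semialgebraic arc in the set (curve selection).
- A semialgebraic function of one variable is piecewise constant or strictly monotone. In particular, bounded semialgebraic arcs have limits.

The next lemma is of a standard kind. Its second part is the classical argument that the Reeb graph of a space with finite fundamental group has no cycle.

**Lemma 1.** Let $m>r\ge2$.

1. If $f$ has no local minimizer in $\{f>c\}$, then every point of this set has a descent path to $\{f\le c\}$.
2. Let $c_-<c_+<f(U_0)$. Suppose that there exist
   - (a) a descent path from $U_0$ to some $U_1$;
   - (b) a path from $U_1$ to $\mathcal X$ on which $f\le c_-$;
   - (c) a path from $U_0$ to $\mathcal X$ on which $f$ is strictly decreasing from the first time it equals $c_+$.

   Then there is a descent path from $U_0$ to $\mathcal X$.

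*Proof.* For part 1, add $c$ to the exceptional values. A point above level $c$ is not a local minimizer, so curve selection and monotonicity give a short descent path from it to a nonexceptional level. Follow the trivialization down to the next exceptional level, where the arc has a limit. Finitely many repetitions reach $\{f\le c\}$.

For part 2, choose $[a,b]\subset(c_-,c_+)$ with $a<b$ and no exceptional values, so that $f^{-1}[a,b]\cong Z\times[a,b]$. Path (b) avoids this band. Paths (a) and (c) each cross it exactly once, inside $Z_1\times[a,b]$ and $Z_2\times[a,b]$ respectively, where $Z_1,Z_2$ are components of $Z$.

Define a map from $\mathcal G_{m,r}$ to $\mathbb R/\mathbb Z$ by $(f-a)/(b-a)$ on $Z_1\times[a,b]$ and by $0$ elsewhere. This map is continuous. If $Z_1\neq Z_2$, it has winding number $\pm1$ on the loop formed by (a), (b) and the reverse of (c). This is impossible, since $\pi_1(\mathcal G_{m,r})=\mathbb Z/2$. Hence $Z_1=Z_2$.

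Now follow (a) to level $b$. Cross $Z_1\times[a,b]$, with the second coordinate strictly decreasing, to the point where (c) has level $a$. Then follow (c). ∎

## III. Why Probability One Fails

The literal extension of [1, Theorem 2] to higher rank is false.

**Theorem 1.** For every $r\ge2$ and $m\ge2r$, there is an instance with a unique rank-$r$ completion and at most one missing entry per column, in which a nonempty open set of starting points admits no nonincreasing path to a zero of $f$.

*Proof.* Let $\mathcal C=\mathrm{span}(e_1,\dots,e_r)$. Choose $\mathcal X$ with $\mathcal X\cap\mathcal C=\{0\}$, and a basis $x_1,\dots,x_r$ of $\mathcal X$. Include each $x_a$ as a fully observed column. For each $a,l\in[r]$, also include $N$ copies of $x_a$ with only entry $l$ missing. The full columns determine $\mathcal X$, and $e_l\notin\mathcal X$, so the completion is unique.

Write $f=f_0+Ng$, where $f_0\le r$ comes from the full columns and vanishes only at $\mathcal X$. The function $g$ vanishes exactly on the subspaces that meet every plane $\mathrm{span}(x_a,e_l)$ nontrivially. In particular, $g(\mathcal C)=0$.

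Let $\mathcal N$ be a closed ball about $\mathcal C$ whose members all meet $\mathcal X$ trivially. A zero of $g$ in $\mathcal N$ contains vectors $e_l+\alpha_{la}x_a$ for all $l,a$. It therefore contains $\alpha_{l1}x_1-\alpha_{l2}x_2\in\mathcal X$, which forces $\alpha_{l1}=0$. Hence this zero is $\mathcal C$.

By compactness, we can choose $N$ so that $Ng>r+1$ on $\partial\mathcal N$. The open set $\{f<r+1\}\cap\operatorname{int}\mathcal N$ contains $\mathcal C$. A nonincreasing path from this set cannot leave $\mathcal N$, and $f$ has no zero in $\mathcal N$. ∎

**Remark 1.** If the full columns are deleted, $\mathcal C$ becomes an isolated zero of $f$ that is inconsistent with the data. So for $r\ge2$, the closure property proved for one column in [1, Theorem 1] does not extend to the whole matrix. This is why our main theorem specifies the endpoint of the path.

## IV. Performance Guarantees

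Let $U_0$ be drawn from the isotropic distribution on $\mathcal U_{m,r}$.

**Theorem 2 (General Case).** There is an absolute constant $C$ with the following property. Let $r\ge2$ and $0<\delta\le1/2$. Let $X$ be any matrix of rank $r$, with any sampling pattern such that

$$|\Omega_i|\ge (r/\delta)^C\quad\text{for every column with }|\Omega_i|>r .$$

Then, with probability at least $1-\delta$, there is a continuous path $U(t)\in\mathcal U_{m,r}$, $0\le t\le1$, such that

$$U(0)=U_0,\qquad \mathrm{span}(U(1))=\mathcal X,\qquad f(U(t))=(1-t)f(U_0).$$

Only the starting point is random. The pattern may be chosen with full knowledge of $X$, and the required number of entries per column does not grow with $m$ or $n$. Theorem 1 shows that no bound depending only on $r$ allows $\delta=0$.

For a class of patterns that includes full sampling, the probability is one and no lower bound on $|\Omega_i|$ is needed.

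**Theorem 3 (Nested Case).** Let $X$ have any rank, and let the sets $\Omega_i$ be totally ordered by inclusion. With probability one, either $f(U_0)=0$ or there is a descent path from $U_0$ to a zero of $f$.

Theorem 3 is proved in Appendix E.

### A. Proof of Theorem 2

The natural candidate path is the tilt $U_0+tV$, a version of the paths used in [1]. The difficulty is that tilting can force the minimizing vector in (1) toward $x_i$. This gives up the initial advantage of minimizing over $r$ random directions, so the objective may first rise.

We therefore construct the three paths of Lemma 1. Rescaling the rows of $U_0$ gives a short descent. A detour toward one coordinate vector then reaches $\mathcal X$ while giving back only part of that gain. Finally, the tilt is decreasing once it is slightly below its initial value.

We may assume $n\ge1$, since otherwise $f\equiv0$. Define

$$p_i=\frac{|\Omega_i|}m,\quad h_i=mp_i(1-p_i),\quad P=\sum_ip_i,\quad H=\frac1n\sum_i\sqrt{h_i},\quad \Gamma=\frac{nH}m. \tag{2}$$

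Fix a row index $j$, to be chosen below independently of $U_0$. Put $\mathcal Z=\mathcal X+\mathrm{span}(e_j)$. Let $R_i$ be the orthogonal projector onto $\mathcal Z+Q_i\mathcal Z$, which has dimension at most $2r+2$. For $U\in\mathcal U_{m,r}$, set

$$a_i=\|U^TQ_iU-p_iI\|,\qquad \rho_i=\|R_iU\| .$$

Given $\Delta>0$ and $0<\beta\le1/(200r)$, call $U$ *$(\Delta,\beta)$-regular* if

$$\sum_ia_i\le\Delta,\qquad \sum_i\rho_i^2\le\beta^2\Delta,\qquad \|V^TU\|\le\beta/2. \tag{3}$$

**Proposition 1 (Initial Descent).** There is an absolute constant $C_0\ge1$ with the following property. Let $0<\epsilon\le1/2$, $K=(r/\epsilon)^{C_0}$ and $m\ge K$. With probability at least $1-C_0\sqrt\epsilon$, both statements below hold.

1. The point $U_0$ satisfies
$$\sum_ia_i\le K(\Gamma+n/m),\qquad \sum_i\rho_i^2\le Kn/m,\qquad \|V^TU\|^2\le K/m. \tag{4}$$
2. If $H\ge K$, there is a descent path from $U_0$ to a point $U_1$ that satisfies (4) and $f(U_1)\le f(U_0)-\Gamma/K$.

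**Proposition 2 (Tilt).** Let $U$ be $(\Delta,\beta)$-regular and put $F(t)=f(U+tV)$ for $t\ge0$. Then $D^+F(t)<0$ whenever $F(t)\le F(0)-20\beta\Delta$.

For the next statement, define

$$W_j=\sum_{i:\,j\notin\Omega_i}p_i,\qquad W_j'=\sum_{i:\,j\in\Omega_i}(1-p_i),\qquad \ell_j=\|V^Te_j\|^2 .$$

**Proposition 3 (Detour).** Let $U$ be $(\Delta,\beta)$-regular, and suppose that

$$W_j'\le(1+2\beta)W_j,\qquad \ell_j\le\beta^2,\qquad 36r\Delta\le\beta W_j. \tag{5}$$

Then there is a path from $U$ to $\mathcal X$ on which $f\le f(U)+31\beta\Delta$.

The last proposition is used when almost all entries are observed.

**Proposition 4 (Coarse Bounds).** Every local minimizer of $f$ satisfies $f\le rn/(r+1)$. From every $U$, there is a path to $\mathcal X$ on which $n-f\ge(n-f(U))/9$.

These propositions are proved in Appendices A–D. To derive the theorem, take

$$\epsilon=(\delta/C_0)^2,\qquad K=(r/\epsilon)^{C_0},\qquad \beta=\frac1{200rK^2}.$$

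Since $r/\delta\ge4$, a large enough $C$ gives $m\ge|\Omega_i|\ge\beta^{-8}$ for all $i$. In each case below we choose $j$ and then work on the event of Proposition 1, which has probability at least $1-\delta$.

*Case 1: $H\ge\beta^{-3}$.* Let $\nu=\sum_ip_i(1-p_i)$. By the Cauchy–Schwarz inequality, $\nu\ge nH^2/m=H\Gamma$. The averages of $W_j$, $W_j'$ and $\ell_j$ over $j$ are $\nu$, $\nu$ and $r/m$. Hence we can choose $j$ with

$$W_j'+\beta\nu+\beta\nu m\ell_j/r\le(1+2\beta)W_j .$$

Since $W_j\le n$, this gives

$$W_j'\le(1+2\beta)W_j,\qquad \ell_j\le\frac{2r}{\beta H^2},\qquad W_j\ge\frac{\beta H\Gamma}2 .$$

Put $\Delta=2K\Gamma$. The last display implies (5). Since $n/m=\Gamma/H$, the bounds (4) imply (3), so both $U_0$ and $U_1$ are regular. Set

$$c_+=f(U_0)-20\beta\Delta,\qquad c_-=f(U_1)+31\beta\Delta .$$

We have $c_-<c_+$ because $51\beta\Delta<\Gamma/K$. In part 2 of Lemma 1, Proposition 1 supplies path (a). Proposition 3, applied to $U_1$, supplies path (b). Proposition 2, applied to $U_0$, supplies path (c), since $\mathrm{span}(U_0+tV)\to\mathcal X$ as $t\to\infty$.

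*Case 2: $H<\beta^{-3}$.* Choose any $j$ and put $\Delta=n/(100r)$. Since $m\ge\beta^{-8}$, the bounds (4) again make $U_0$ regular. Moreover,

$$\sqrt{h_i}=\sqrt{|\Omega_i|(1-p_i)}\ge\beta^{-4}(1-p_i).$$

Thus $n-P\le\beta^4nH\le\Delta$, and $f(U_0)\ge P-\Delta\ge n-2\Delta$. Set

$$c_+=f(U_0)-20\beta\Delta\ge n-3\Delta,\qquad c_-=n-\frac n{9(r+1)}<n-3\Delta .$$

Proposition 4 and part 1 of Lemma 1 give a descent path (a) to a point with $f\le rn/(r+1)$. Proposition 4 then supplies path (b), and Proposition 2 supplies path (c).

In both cases, Lemma 1 gives a descent path from $U_0$ to $\mathcal X$. Lifting and reparametrizing it proves Theorem 2. ∎

## V. Conclusion

The descent property of the geometric objective extends to every rank, every matrix and every pattern with $(r/\delta)^C$ entries per column. The price is a failure probability $\delta$, which is unavoidable in general from rank two on and vanishes for nested patterns. We have not optimized the exponent $C$. The true rate of decay of the failure probability remains open, as does the question of which instances allow an efficient algorithm to follow a descent path.

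## Appendix

### A. Proof of Proposition 1

Here $O(\cdot)$ hides absolute constants, and $a\lesssim b$ means $a\le(r/\epsilon)^{O(1)}b$. Increasing $C_0$ only weakens the proposition, so we choose it last.

*Step 1: a rescaling of the rows.* Realize $\mathrm{span}(U_0)$ as the span of a standard Gaussian $m\times r$ matrix $G$. Write its rows as $\sqrt{\omega_l}\,g_l^T$, where $\omega_l\sim\chi_r^2$ and the $g_l$ are uniform unit vectors, all independent.

If $\omega_l\in[r,2r]$, let $\omega_l'$ be a fresh sample of $\chi_r^2$ conditioned on that interval. Otherwise let $\omega_l'=\omega_l$. The pair $(\omega_l,\omega_l')$ is exchangeable, and $\pi_l=\omega_l-\omega_l'$ satisfies

$$|\pi_l|\le\min(r,\omega_l),\qquad \mathbb E\pi_l=0,\qquad \mathbb E\pi_l^2\ge c_0$$

for an absolute constant $c_0>0$. For the last bound, note that $\Pr(\chi_r^2\in[r,2r])$ is positive and tends to $1/2$, while the density of $\chi_r^2$ is at most $1/2$ for $r\ge2$. The conditioned density is therefore uniformly bounded, so its variance is bounded below.

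For $|\tau|\le1$, let $G(\tau)$ have rows $\sqrt{\omega_l+\tau\pi_l}\,g_l^T$. Our path will be $G(\tau)$ for $0\le\tau\le1/2$, with a suitable value of $\omega'$.

Put $c_{il}=\mathbf 1_{l\in\Omega_i}-p_i$, so that $\sum_lc_{il}=0$ and $\sum_lc_{il}^2=h_i$. Define

$$A_i(\tau)=\frac1m\sum_lc_{il}(\omega_l+\tau\pi_l)g_lg_l^T,\qquad M(\tau)=\frac1mG(\tau)^TG(\tau).$$

Both are affine in $\tau$, with means $0$ and $I$. Let $A_i^*$ and $M^*$ be the maxima of $\|A_i(\tau)\|$ and $\|M(\tau)-I\|$ over $|\tau|\le1$. These maxima are attained at the endpoints, and they also bound $\|\dot A_i\|$ and $\|\dot M\|$. Independence of the rows gives

$$\mathbb E(A_i^*)^2=O(r^2h_i/m^2),\qquad \mathbb E(M^*)^2=O(r^2/m). \tag{6}$$

*Step 2: comparison with a concave function.* For a fixed unit vector $y$, let

$$T(y)=\max_{0\le\tau\le1/2}\big(\|G(\tau)^Ty\|^2+\|\dot G(\tau)^Ty\|^2\big).$$

On this interval, each of $G,\dot G,\ddot G$ has independent centered rows, the $l$th of norm at most $2\sqrt{\omega_l}$. The product of each transpose with $y$ thus has second moment at most $4r$. Integrating in $\tau$ gives $\mathbb ET(y)=O(r)$.

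For a unit vector $v$,

$$q_i(G(\tau)v)=p_i+\frac{v^TA_i(\tau)v-\langle y_i,G(\tau)v\rangle^2/m}{v^TM(\tau)v}=:p_i+v^TA_i(\tau)v+\psi_i(\tau,v). \tag{7}$$

Suppose $M^*\le1/2$. Then, uniformly in $v$ and $0\le\tau\le1/2$,

$$|\psi_i|+|\partial_\tau\psi_i|\le\mathcal E_i:=C_1\big(A_i^*M^*+T(y_i)/m\big)$$

for an absolute constant $C_1$. An orthonormal basis of $\mathrm{span}(G(\tau))$ then satisfies

$$a_i\le A_i^*+\mathcal E_i,\qquad \rho_i^2\le\frac2m\sum_yT(y),$$

where $y$ runs over a fixed orthonormal basis of the range of $R_i$. Also $\|V^TU\|\le\min_i\rho_i$ for every $U\in\mathcal U_{m,r}$.

By (6) and $h_i\le m$, we have $\mathbb E\mathcal E_i=O(r^2/m)$. Markov's inequality now shows that, with probability $1-O(\epsilon)$,

$$M^*\le\tfrac12,\qquad \mathcal E:=\sum_i\mathcal E_i\lesssim n/m,\qquad\text{and (4) holds for all }0\le\tau\le\tfrac12. \tag{8}$$

This proves statement 1. For statement 2, we study the concave function

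$$\phi(\tau)=\sum_i\lambda_{\min}(A_i(\tau)).$$

*Step 3: quantitative concavity.* We claim that there is a deterministic $\gamma\gtrsim\Gamma$ such that, with probability $1-O(\epsilon)$,

$$\phi(-\tfrac12)-\tfrac12\big(\phi(0)+\phi(-1)\big)\ge\gamma. \tag{9}$$

Each column contributes a nonnegative amount to the left side. Fix $i$, and write

$$\bar A=A_i(-\tfrac12),\qquad A_i(0)=\bar A+S,\qquad A_i(-1)=\bar A-S.$$

Choose, as a function of $\bar A$, orthonormal eigenvectors $v_1,v_2$ for its two smallest eigenvalues. Let $d$ be the gap between these eigenvalues, and put $s=v_1^TSv_2$. Compress $\bar A\pm S$ to $\mathrm{span}(v_1,v_2)$, which can only increase the smallest eigenvalues. The formula for $2\times2$ eigenvalues and the triangle inequality show that column $i$ contributes at least

$$\sqrt{d^2/4+s^2}-d/2\ \ge\ \frac{s^2}{3A_i^*}, \tag{10}$$

where we used $d\le2A_i^*$ and $|s|\le A_i^*$.

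Condition on the $g_l$ and the unordered pairs $\{\omega_l,\omega_l'\}$. This fixes $\bar A,v_1,v_2$, and leaves the signs of the nonzero $\pi_l$ independent and uniform. Hence

$$2ms=\sum_lc_{il}\pi_l\langle g_l,v_1\rangle\langle g_l,v_2\rangle$$

is a Rademacher sum with coefficients bounded by $r$. Its conditional variance is

$$\sigma^2=\langle\mathcal T,\,v_1\otimes v_1\otimes v_2\otimes v_2\rangle,\qquad \mathcal T=\sum_lc_{il}^2\pi_l^2\,g_l^{\otimes4}.$$

For every orthonormal pair $v_1,v_2$, the corresponding contraction of $\mathbb E\mathcal T$ is at least $c_0h_i/(r(r+2))$. Also $\mathbb E\|\mathcal T-\mathbb E\mathcal T\|_F^2\le r^4h_i$.

Let $h_0$ be a sufficiently large fixed power of $r/\epsilon$, and suppose $h_i\ge h_0$. Chebyshev's inequality gives $\sigma^2\ge c_0h_i/(2r(r+2))$ with probability at least $1-\epsilon$. On that event, the Berry–Esseen inequality bounds the conditional probability of $|2ms|\le\epsilon\sigma$ by $\epsilon+O(r/\sigma)=O(\epsilon)$. By (6), we also have $A_i^*\lesssim\sqrt{h_i}/m$ with probability at least $1-\epsilon$. So (10) is $\gtrsim\sqrt{h_i}/m$ except with probability $O(\epsilon)$.

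Give column $i$ the weight $\sqrt{h_i}/m$, so that the total weight is $\Gamma$. The columns with $h_i<h_0$ have weight at most $\Gamma\sqrt{h_0}/H\le\Gamma/4$. By Markov's inequality, with probability $1-O(\epsilon)$ the other columns for which the estimate fails have weight at most $\Gamma/4$. Summing over the remaining columns proves (9).

*Step 4: choice of $\omega'$.* Condition on the $g_l$, on the set of resampled indices, and on the values $\omega_l$ outside that set. Then $\omega$ and $\omega'$ are independent and identically distributed, and so are $\phi(0)$ and $\phi(-1)$. It follows that

$$\Pr\big(\phi(-1)\ge\phi(0)\mid G\big)>\sqrt\epsilon$$

outside a set of $G$ of probability at most $\sqrt\epsilon$.

By Markov's inequality, outside a further set of probability $O(\sqrt\epsilon)$, the conditional probability given $G$ that (8) or (9) fails is at most $\sqrt\epsilon$. For every remaining $G$, we can therefore fix an $\omega'$ for which (8), (9) and $\phi(-1)\ge\phi(0)$ all hold. In particular,

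$$\phi(-\tfrac12)\ge\phi(0)+\gamma.$$

*Step 5: descent.* Let $0\le\tau<1/2$, and let the unit vector $v$ minimize (7). Then

$$v^TA_i(\tau)v\le\lambda_{\min}(A_i(\tau))+2\mathcal E_i,\qquad v^TA_i(-\tfrac12)v\ge\lambda_{\min}(A_i(-\tfrac12)).$$

Since $A_i$ is affine, subtracting these inequalities bounds $v^T\dot A_iv$. Summing over $i$ and using the concavity of $\phi$, we get

$$D^+f(G(\tau))\le\frac{\phi(\tau)-\phi(-\frac12)+2\mathcal E}{\tau+\frac12}+\mathcal E\le-2\gamma+5\mathcal E .$$

We have $\mathcal E\lesssim\Gamma/H$ and $\gamma\gtrsim\Gamma$. For $C_0$ large and $H\ge K$, the right side is at most $-\gamma$, and $\gamma/2\ge\Gamma/K$. An orthonormal basis of $\mathrm{span}(G(1/2))$ is the required $U_1$. ∎

### B. Proof of Proposition 2

We begin with an estimate that is also used in Appendix C. Let $u\in\mathrm{span}(U)$ be a unit vector, and let $z\in\mathcal Z$ with $u+z\ne0$. Put

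$$q=q_i(u+z),\qquad \mu=\|Q_iu\|^2,\qquad s=\|Q_iz\|^2,\qquad c=\|z\|^2-s,$$

and $N=\|(Q_i-qI)z\|$, so that $N^2=(1-q)^2s+q^2c$. Expanding $\langle u+z,(Q_i-qI)(u+z)\rangle=0$ gives

$$q-\mu=(1-q)s-qc+2\langle u,(Q_i-qI)z\rangle. \tag{11}$$

The inner product has absolute value at most $\rho_iN$, because $(Q_i-qI)z$ lies in the range of $R_i$. For $0<\theta<1$, we have $2\rho_iN\le\theta\big((1-q)s+qc\big)+\rho_i^2/\theta$. Hence

$$q\le\frac{\mu+(1+\theta)s+\rho_i^2/\theta}{1+(1+\theta)s+(1-\theta)c}. \tag{12}$$

Note also that $|\mu-p_i|\le a_i$ and $f_i(U)\le\mu\le f_i(U)+2a_i$.

Now fix $t>0$. By (3), for every unit vector $v$,

$$1-\beta/2\le\frac{\|(U+tV)v\|^2}{1+t^2}\le1+\beta/2. \tag{13}$$

In particular, $U+tV$ has full rank. Put

$$d_i=f_i(U)-f_i(U+tV),\qquad b_i=2a_i+2\rho_i^2.$$

Use the test vector $w_i=V^Tx_i$ in (1). Then $z=tx_i$, $s=0$ and $c=t^2$, so (12) with $\theta=1/2$ yields

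$$0\le\tfrac12t^2f_i(U+tV)\le d_i+b_i. \tag{14}$$

In particular, $|d_i|\le d_i+2b_i$.

Next let the unit vector $v$ attain $f_i(U+tV)$, and take $u=Uv$ and $z=tVv$. Then $q-\mu\le-d_i\le b_i$. By (11), $(1-q)s\le qc+b_i+2\rho_iN$, and so

$$N^2\le qc+b_i+2\rho_iN\le qt^2+b_i+\tfrac12N^2+2\rho_i^2 .$$

Together with (14), this gives $N^2\le4(d_i+2b_i)$. Therefore

$$\rho_iN\le\beta(d_i+2b_i)+\rho_i^2/\beta .$$

Differentiating with $v$ fixed, we find

$$\frac t2\,\frac d{dt}q_i(Uv+tVv)=\frac{\langle z,(Q_i-qI)(u+z)\rangle}{\|u+z\|^2}=\frac{q-\mu-\langle u,(Q_i-qI)z\rangle}{\|u+z\|^2}\le\frac{-d_i+\rho_iN}{\|u+z\|^2}.$$

By (13), it follows that

$$\frac{t(1+t^2)}2D^+f_i(U+tV)\le-d_i+\beta|d_i|+2\rho_iN\le-(1-3\beta)d_i+6\beta b_i+2\rho_i^2/\beta .$$

Summing and using (3), we obtain

$$\frac{t(1+t^2)}2D^+F(t)\le-(1-3\beta)\big(F(0)-F(t)\big)+15\beta\Delta .$$

The right side is negative when $F(0)-F(t)\ge20\beta\Delta$. ∎

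### C. Proof of Proposition 3

Write $W=W_j$, $J=\{i:j\in\Omega_i\}$ and $\eta=4r\Delta/W$. By (5), $9\eta\le\beta$. Define

$$\kappa_i=\begin{cases}(1+\beta)(1-p_i),&i\in J,\\ -(1-3\beta)p_i,&i\notin J,\end{cases}\qquad\quad \chi_i=2\beta a_i+\rho_i^2/\beta .$$

Then $\sum_i\kappa_i\le7\beta W$ by (5), and $\sum_i\chi_i\le3\beta\Delta$ by (3).

In the notation of (12), let $0\le\sigma\le\beta$. We claim that

$$q\le\mu+\kappa_i\sigma+\chi_i \tag{15}$$

in each of the following situations:

- $i\in J$ and $s\le\sigma$;
- $i\notin J$, $s=0$ and $c\ge(1-\beta)\sigma$.

To see this, take $\theta=\beta$ in (12). In the first situation, $q\le\mu+(1+\beta)(1-\mu)\sigma+\rho_i^2/\beta$. In the second,

$$q\le\frac\mu{1+(1-2\beta)\sigma}+\frac{\rho_i^2}\beta\le\mu-(1-3\beta)\mu\sigma+\frac{\rho_i^2}\beta .$$

In both, $|\mu-p_i|\le a_i$ gives (15).

Let the unit vector $v_i$ attain $f_i(U)$. By taking traces, we can choose unit vectors $\xi\in\mathbb R^r$ and $\zeta\in\mathcal X$ such that

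$$\sum_i\kappa_i\langle\xi,v_i\rangle^2\le\frac{7\beta W}r,\qquad \sum_{i\notin J}p_i\langle\zeta,x_i\rangle^2\ge\frac Wr .$$

Choose the basis $V$ so that $V\xi=\zeta$. The path has two parts:

$$U+\alpha e_j\xi^T\quad(0\le\alpha\le\sqrt\eta),\qquad\text{then}\qquad U+\sqrt\eta\,e_j\xi^T+tV\quad(t\ge0).$$

These matrices have full rank by (13) and $\eta<1-\beta/2$. Their spans tend to $\mathcal X$ as $t\to\infty$.

*The first part.* Use the test vectors $v_i$, and apply (15) with $\sigma=\alpha^2\langle\xi,v_i\rangle^2$. This gives

$$f\le f(U)+7\beta\eta W/r+3\beta\Delta=f(U)+31\beta\Delta .$$

*The second part, for $t^2\le8\eta$.* The test vector $w_i=V^Tx_i$ corresponds to

$$z_i=\sqrt\eta\,\langle\zeta,x_i\rangle e_j+tx_i .$$

Since $|\langle e_j,x_i\rangle|\le\sqrt{\ell_j}\le\beta$, we have

$$\|z_i\|^2\ge(1-\beta)\big(\eta\langle\zeta,x_i\rangle^2+t^2\big). \tag{16}$$

For $i\notin J$, use $w_i$. Here $Q_iz_i=0$, so (15) applies with $\sigma=\eta\langle\zeta,x_i\rangle^2+t^2\le\beta$. For $i\in J$, use any unit vector orthogonal to $\xi$, which exists because $r\ge2$, and apply (15) with $\sigma=t^2$. Summing gives

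$$\begin{aligned}f&\le f(U)+2\Delta-(1-3\beta)\eta W/r+7\beta Wt^2+3\beta\Delta\\&\le f(U)-2\Delta+(224r+15)\beta\Delta\ \le\ f(U).\end{aligned}$$

*The second part, for $t^2\ge8\eta$.* Use $w_i$ for every column, and apply (12) with $\theta=\beta$. By (16), each denominator is at least $1+t^2/2\ge1+4\eta$. We have $s=0$ for $i\notin J$ and $s\le\eta$ for $i\in J$. Since $W\le P$,

$$|J|=W_j'+P-W\le(1+2\beta)P,\qquad \Delta\le\eta P/8 .$$

Therefore

$$f\le\frac{P+(1+\beta)\Delta+(1+\beta)\eta|J|}{1+4\eta}\le\frac{1+2\eta}{1+4\eta}\,P\le(1-\eta)P\le P-\Delta\le f(U).$$

This covers the whole path. ∎

### D. Proof of Proposition 4

Let $U$ be a local minimizer, and let the unit vector $v_i$ attain $f_i(U)$. Take unit vectors $z\perp\mathrm{span}(U)$ and $\xi\in\mathbb R^r$. The smooth function

$$\tau\mapsto\sum_iq_i\big((U+\tau z\xi^T)v_i\big)$$

is at least $f(U+\tau z\xi^T)$, with equality at $\tau=0$. It therefore has a local minimum at $0$, and its quadratic coefficient is nonnegative:

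$$\sum_i\langle\xi,v_i\rangle^2\big(\|Q_iz\|^2-f_i(U)\big)\ge0 .$$

Summing over an orthonormal basis of vectors $\xi$ gives $\sum_i\|Q_iz\|^2\ge f(U)$. Since $x_i\in\ker Q_i$, it follows that $\sum_i\langle x_i,z\rangle^2\le n-f(U)$.

Now sum over an orthonormal basis of vectors $z$ of $(I-UU^T)\mathcal X$. Using $f_i(U)\le\|(I-UU^T)x_i\|^2$, we obtain $f(U)\le r(n-f(U))$. This is the first claim.

For the second claim, let $U$ be arbitrary, with $v_i$ as above. Choose $V$ so that $U^TV$ is symmetric and positive semidefinite. Then $Y=U+tV$ has full rank and $\|Y\|\le1+t$ for all $t\ge0$. Put $\alpha_i=\sqrt{1-f_i(U)}$. We have

$$\|(I-Q_i)Yv_i\|\ge\alpha_i-t,\qquad \|(I-Q_i)YV^Tx_i\|\ge\langle x_i,YV^Tx_i\rangle\ge t .$$

Hence

$$\sqrt{1-f_i(Y)}\ge\frac{\max(\alpha_i-t,\,t)}{1+t}\ge\frac{\alpha_i}3 .$$

Squaring and summing over $i$ proves the claim. ∎

### E. Proof of Theorem 3

Let $S_1\subset\dots\subset S_L$ be the distinct sets among the $\Omega_i$. Define the decreasing sequence of subspaces

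$$\mathcal W_0=\mathbb R^m,\qquad \mathcal W_a=\mathcal X+\mathrm{span}\{e_l:l\notin S_a\},$$

with orthogonal projectors $\Pi_a$. Realize $\mathrm{span}(U_0)$ as the span of a standard Gaussian matrix $G$. In stage $a=1,\dots,L$, follow

$$Y(s)=\Pi_aG+s(\Pi_{a-1}-\Pi_a)G$$

as $s$ decreases from $1$ to $0$. Skip the stage if $\Pi_a=\Pi_{a-1}$. Almost surely $V^TY(s)=V^TG$ is invertible, so $Y(s)$ has full rank throughout.

Suppose $\Omega_i=S_b$. Then $\ker Q_i$ is a subspace of $\mathcal W_b$ of codimension at most $r-1$. Hence $f_i$ vanishes on every $r$-dimensional subspace of $\mathcal W_b$, and so it vanishes from the end of stage $b$ on. During a stage $a\le b$,

$$1-f_i(Y(s))=\max_{v\ne0}\frac{\|(I-Q_i)\Pi_aGv\|^2}{\|\Pi_aGv\|^2+s^2\|(\Pi_{a-1}-\Pi_a)Gv\|^2}>0 .$$

Thus every $f_i$ is nonincreasing along the path.

Suppose that $f_i$ takes the same positive value at $s_1<s_2$. A maximizer $v$ for $s_2$ must then satisfy $(\Pi_{a-1}-\Pi_a)Gv=0$. Its stationarity equation reduces to

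$$(\Pi_aG)^T(I-Q_i)(\Pi_aG)v=\lambda\,(\Pi_aG)^T(\Pi_aG)v,\qquad \lambda=1-f_i\in(0,1).$$

The eigenvalues of this pencil in $(0,1)$ are squared cosines of principal angles between a fixed subspace and an isotropic subspace of $\mathcal W_a$. They have a joint density [14], so they are almost surely simple. Hence $v$ lies on one of finitely many lines determined by $\Pi_aG$. The independent Gaussian matrix $(\Pi_{a-1}-\Pi_a)G$ almost surely annihilates none of these lines.

Almost surely, then, each $f_i$ is strictly decreasing as long as it is positive. Stopping the path at the first zero of $f$ completes the proof. ∎
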